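# Nearly optimal bounding scenario trees for convex multistage stochastic programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the search for the most accurate bounding scenario trees of a given size. The underlying convex stochastic program has bounded costs, relatively complete recourse and subdifferentiable stage problems. Its right hand sides and technology matrices depend on $H$ independent $d$-dimensional random vectors, whose densities are bounded above and below on simplices or boxes. For fixed $d$, $H$ and density ratio, we give a randomized algorithm that competes with all path-dependent barycentric trees having $M$ scenarios. Its bounds are always valid, and with high probability their gap is at most $\varepsilon$ plus half the best competing gap. The number of single-stage queries is linear in $M$ up to logarithms and polynomial in the number $n$ of decisions per stage. The trees have $O(M\log^{dH}(1/\varepsilon))$ scenarios, up to a factor polylogarithmic in $M\log(1/\varepsilon)$. If the technology matrices are random, the lower tree has a further factor $(n+1)^H$. No algorithm making polynomially many queries can improve the exponent $dH$.

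**Key words.** stochastic programming, scenario trees, bounds, instance optimality, portfolio optimization

## 1 Introduction

A convex stochastic program can be enclosed between two programs on finite scenario trees. The gap between their optimal values depends on where the nodes are placed, and only a limited number of nodes can be afforded. Kuhn, Parpas and Rustem [13] therefore asked for the most accurate discretization of a given size, and for the smallest discretization of a given accuracy. They searched over simplicial partitions by threshold accepting. They left open the use of path-dependent partitions and the design of an efficient method with a theoretical justification.

In the present paper we solve this problem up to logarithmic factors for programs with random right hand sides and a fixed number of stages. Random technology matrices are also covered, at the price of a larger lower tree. We assume bounded convex costs, relatively complete recourse, subdifferentiable stage problems, and serially independent data with a bounded density ratio. We need no smoothness, strong convexity or Lipschitz constant. Random cost coefficients and expected value constraints are not covered.

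Let $H$ be the number of random stages, $d$ the dimension of the data per stage, and $n$ the number of decisions per stage. Let $e(M)$ be the least error of a barycentric lower tree with $M$ scenarios. The simplices of this competitor may have any shape and may depend on the path. Theorem 5.3 constructs bounds whose gap is, with high probability, at most $\theta e(M)+\varepsilon$ for any prescribed $\theta>0$. With $L=\log_2(1/\varepsilon)$, the trees have at most
$$C\,M\,L^{dH}\log^{2H}(ML)$$
scenarios, where $C$ depends only on $d$, $H$, $\theta$ and the density ratio. For random technology matrices, the bound on the lower tree is multiplied by $(n+1)^H$. The number of single-stage queries is nearly linear in $M$ and polynomial in $n$. Our trees are valid bounding trees, but they need not be barycentric. Theorem 6.1 shows that the exponent $dH$ is optimal among algorithms that make polynomially many queries, already for random right hand sides.

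The main difficulty is that a partition can only be judged together with the subtrees below it, and these depend on decisions that are not yet known. We use a recursion in which every call beats the best competing subtree by a fixed factor. This margin allows cutting plane methods to locate both the decisions and the shapes of the cells, although the cost-to-go functions are never evaluated exactly.

Bounding approximations go back to Madansky [16]. Barycentric trees are due to Frauendorfer [10] and were extended in [12, 13]; see also [17] and the survey [18]. Adaptive refinement methods with convergence guarantees appear in [7, 23]. Recent work chooses trees by nested distance bounds [21] or by estimated regret [6]. Worst-case complexity bounds are available for dual dynamic programming [14, 15]. Comparisons with the best approximation of a single function are known for a fixed refinement hierarchy [5], for polytopes [8], and for convex curves [9]. We are not aware of an earlier guarantee of this kind for multistage scenario trees.

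Several of our tools are borrowed. We use Macbeath regions [1, 4] and the determinant exchange of [2]. The covering procedure combines capped exponential weights [3] with a sparsification in the spirit of [8, 19]. Lower bounds are extracted from cutting planes as in [20]. The hard instances hide a random set from an oracle, as in [24].

Section 2 recalls the motivating portfolio problem, and Section 3 introduces the general model. Section 4 discretizes a single stage. Section 5 assembles the trees and proves the main theorem. Section 6 shows that the exponent is optimal.

## 2 Portfolio problem

Random objects are set in boldface. In the time-discretized model of [13], an investor rebalances $N$ assets at $H+1$ dates. At each date the holdings $\boldsymbol w_h^-$ are changed into $\boldsymbol w_h^+\ge0$, subject to linear constraints that account for proportional transaction costs. The new holdings and the benchmark holdings $\boldsymbol w_h^*$ are then multiplied componentwise by serially independent price relatives $\boldsymbol\xi_h$.

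With $\boldsymbol z_h=\boldsymbol w_h^+-\boldsymbol w_h^*$, the risk functional [13, (3.2)] can be written as
$$\min_{m_1,\dots,m_{H+1}}\ \sum_{h=1}^{H+1}\mathrm E\big(\boldsymbol z_h^\top A_h\boldsymbol z_h+(\boldsymbol z_h-m_h)^\top B_h(\boldsymbol z_h-m_h)\big),$$
where $A_h$ and $B_h$ are positive semidefinite. We treat the vectors $m_h$ as first-stage decisions in a large box. We replace the constraint on expected wealth by a linear term with a fixed multiplier. Finally, we assume that the lognormal price relatives are nondegenerate and truncate them to compact boxes in the open positive orthant.

The resulting problem has convex quadratic stage costs, bounded polyhedral feasible sets, and a transition that is affine in the decisions and in the data separately. After rescaling, it belongs to the class defined next, with $d=N$ and $n=(H+3)N$.

## 3 Multistage stochastic programs

At stage $h=1,\dots,H$ we observe a state $s\in S_h$ and select $x\in X_h$ at cost $c_h(s,x)$. The next state is $\Phi_h(x,\boldsymbol\xi_h)$. Given the optimal cost $V_{H+1}$ of the last stage, we set
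$$W_h(x)=\mathrm E\,V_{h+1}(\Phi_h(x,\boldsymbol\xi_h)),\qquad V_h(s)=\inf_{x\in X_h}\ c_h(s,x)+W_h(x).\tag{3.1}$$
The optimal value is $v=V_1(s_1)$. We impose the following conditions.

**(C1)** The $\boldsymbol\xi_h$ are independent. The law $\mu_h$ of $\boldsymbol\xi_h$ has a density on a simplex or box $\Xi_h\subset\mathbb R^d$, and its supremum is at most $\kappa$ times its infimum.

**(C2)** The sets $S_h$ are convex, the sets $X_h\subset\mathbb R^n$ are convex and compact, and $\Phi_h:X_h\times\Xi_h\to S_{h+1}$ is affine in each argument separately.

**(C3)** The function $c_h$ is convex, lower semicontinuous and valued in $[0,\frac1{H+1}]\cup\{+\infty\}$. The set $X_h(s)=\{x: c_h(s,x)<\infty\}$ is nonempty for each $s\in S_h$. The function $V_{H+1}$ is convex and valued in $[0,\frac1{H+1}]$.

**(C4)** For every affine $\psi$, the function $s\mapsto\min_x c_h(s,x)+\psi(x)$ is subdifferentiable on $S_h$. The function $V_{H+1}$ is subdifferentiable on $S_{H+1}$.

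All functions in (3.1) are then convex and valued in $[0,1]$. Thus tolerances are measured relative to the range of the costs. Condition (C4) holds for linear and convex quadratic stage problems with polyhedral constraints [22, 10.21 and 11.32]. We speak of *deterministic technology* if each $\Phi_h$ is jointly affine.

**Definition 3.1.** *A tree from stage $H+1$ is a single leaf. A tree from stage $h\le H$ is a finite family $(p_j,z_j,\mathcal T_j)$ of positive probabilities, points of $\Xi_h$, and trees from stage $h+1$. We require $p_j=\int\pi_j\,\mathrm d\mu_h$ for weight functions $\pi_j\ge0$ with $\sum_j\pi_j=1$ almost everywhere. The tree is a lower tree, respectively an upper tree, if at every node*
$$p_jz_j=\int\xi\,\pi_j(\xi)\,\mu_h(\mathrm d\xi)\ \text{ for all } j,\qquad\text{respectively}\qquad\sum_j\pi_j(\xi)z_j=\xi\ \text{ a.e.}$$
*A lower tree is barycentric if all its weight functions are indicators of simplices.*

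We write $|\mathcal T|$ for the number of leaves, or scenarios. The number of nodes lies between $|\mathcal T|$ and $(H+1)|\mathcal T|$. Replacing the expectations in (3.1) by sums over the tree gives convex functions $W^{\mathcal T}$ and $V^{\mathcal T}$, and an optimal value $v(\mathcal T)$.

**Lemma 3.2** (cf. [13, Theorem 5.5])**.** *A lower tree from stage $h$ satisfies $W^{\mathcal T}\le W_h$ and $V^{\mathcal T}\le V_h$. An upper tree satisfies the reverse inequalities. Feasible decisions on an upper tree yield a feasible policy for the original problem whose expected cost is no larger.*

*Proof.* The function $q=V_{h+1}(\Phi_h(x,\cdot))$ is convex. Hence $p_jq(z_j)\le\int\pi_jq\,\mathrm d\mu_h$ for a lower tree, and $q(\xi)\le\sum_j\pi_j(\xi)q(z_j)$ for an upper tree. Backward induction gives the inequalities.

For the last claim, walk down the tree by selecting child $j$ with probability $\pi_j(\boldsymbol\xi_h)$. Let $\hat{\boldsymbol x}_h$ be the conditional mean of the decision at the current node, given the past data. By (C2), the conditional mean of the next state, once $\boldsymbol\xi_h$ is also given, is $\Phi_h(\hat{\boldsymbol x}_h,\boldsymbol\xi_h)$. Jensen's inequality completes the proof. □

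Our benchmarks are
$$e_h(s,m)=V_h(s)-\sup_{\mathcal T}V^{\mathcal T}(s),\qquad\tilde e_h(x,m)=W_h(x)-\sup_{\mathcal T}W^{\mathcal T}(x),$$
where $\mathcal T$ ranges over the barycentric lower trees from stage $h$ with $|\mathcal T|\le m$. Put $e(M)=e_1(s_1,M)$. Any such lower tree with at most $M$ scenarios, paired with any upper tree, has a gap of at least $e(M)$.

The feasible sets, transitions and distributions are known. The costs are accessed through three kinds of *stage queries*.

**(Q1)** Given $s$ and a relatively interior point $x$ of $X_h(s)$, return the value and a subgradient of $c_h(s,\cdot)$ at $x$.

**(Q2)** Given $s$ and affine functions $\ell_i$, return convex weights $\alpha_i$ and an affine function $\ell$ such that
$$\ell(s')\le\min_x c_h(s',x)+\sum_i\alpha_i\ell_i(x)\quad\forall s'\in S_h,\qquad\ell(s)=\min_x c_h(s,x)+\max_i\ell_i(x).$$

**(Q3)** Given $s$, return the value and a subgradient of $V_{H+1}$ at $s$.

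Query (Q2) is the usual subproblem of nested decomposition. An answer exists by the minimax theorem and (C4). We may assume that at most $n+1$ weights are positive. Indeed, we can fix the linear part of $\sum_i\alpha_i\ell_i$, maximize its constant part, and take a basic solution of this linear program.

**Definition 3.3.** *A bracket for $V_h$ at $s$ consists of*

- *an upper tree with feasible decisions for the initial state $s$, whose expected cost is $u$;*
- *a lower tree $\mathcal T$ with an affine function $\ell\le V^{\mathcal T}$, called its cut;*
- *a number $w\ge u-\ell(s)$, called its width.*

*A bracket for $W_h$ at $x$ is defined in the same way.*

Fix $\theta\in(0,1]$ and $\varepsilon\in(0,1/4]$, and let $L=\log_2(1/\varepsilon)$. Put $\theta_1=\theta/(4H^2)$, let $\varepsilon_1$ be the largest power of two not exceeding $\varepsilon/(4H^2)$, and set
$$\theta_{h+1}=\frac{\theta_h}{4096\cdot21^d\kappa},\qquad\varepsilon_{h+1}=\frac{\varepsilon_h}{1024}.$$
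The letter $C$ denotes constants that depend only on $d,H,\kappa,\theta$.

We define two mutually recursive procedures, whose *budgets* $m$ are powers of two. The procedure $\mathrm{Solve}_h(s,m)$ returns a bracket for $V_h$ at $s$, and $\mathrm{Build}_h(x,m)$ returns a bracket for $W_h$ at $x$. Calls to these procedures are *accurate* if, respectively,
$$w\le\theta_h\,e_h(s,m)+\varepsilon_h,\qquad w\le\tfrac12\theta_h\,\tilde e_h(x,m)+\tfrac14\varepsilon_h.\tag{3.2}$$
The procedure $\mathrm{Solve}_{H+1}$ is query (Q3) and has width zero.

## 4 Space discretization

In this section we construct $\mathrm{Build}_h(x,m)$. We fix $h,x,m$, drop the stage index from $\Xi_h$ and $\mu_h$, and denote volume by $|\cdot|$. Put
$$q(\xi)=V_{h+1}(\Phi_h(x,\xi)),\quad\rho=\theta_{h+1},\quad\varepsilon'=\varepsilon_{h+1},\quad\eta=\frac{\varepsilon'}{\kappa(d+1)^2},\quad\gamma=\frac{\rho}{12d(d+1)},$$
and let $K=(d+1)\lceil1+2\gamma^{-1}\ln(1/\eta)\rceil^d$. Note that $K\le CL^d$.

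We begin with two geometric facts. Let $\Delta$ be a simplex with barycentric coordinates $\lambda_0,\dots,\lambda_d$. The Macbeath region of an interior point $\xi$, translated to the origin, is
$$\mathcal M(\xi)=\{a:\xi\pm a\in\Delta\}=\{a:|\lambda_i(\xi+a)-\lambda_i(\xi)|\le\lambda_i(\xi)\ \ \forall i\}.$$
For a convex function $g\ge0$ on $\Delta$, let $g^*(\xi)$ be its maximum over $\xi+\frac12\mathcal M(\xi)$.

**Lemma 4.1.** *(i) We have $\int_\Delta g^*\,\mathrm d\xi\le21^d\int_\Delta g\,\mathrm d\xi$.*

*(ii) The set $\{\xi\in\Delta:\min_i\lambda_i(\xi)\ge\eta\}$ splits into at most $K$ measurable sets, called patches, such that every patch $Y$ satisfies $Y\subset z+\frac{\rho}{12d}\mathcal M(z)$ for all $z\in Y$.*

*Proof.* For $z\in\xi+\frac12\mathcal M(\xi)$, the value $g(z)$ is at most the mean of $g$ over $z+\frac14\mathcal M(\xi)$. Therefore
$$g^*(\xi)\le\frac{4^d}{|\mathcal M(\xi)|}\int_{\xi+\frac34\mathcal M(\xi)}g(y)\,\mathrm dy.$$
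If $y\in\xi+\frac34\mathcal M(\xi)$, then $\frac14\lambda_i(\xi)\le\lambda_i(y)\le\frac74\lambda_i(\xi)$ for all $i$. It follows that $|\mathcal M(\xi)|\ge(4/7)^d|\mathcal M(y)|$ and $\xi\in y+3\mathcal M(y)$. Fubini's theorem gives (i), with constant $4^d(7/4)^d3^d=21^d$.

For (ii), classify the points by the first index $i_0$ of a largest coordinate, and by the intervals $((1+\gamma)^{-k-1},(1+\gamma)^{-k}]$ that contain the other $d$ coordinates. There are at most $K$ classes. Two points $z,z'$ of one class satisfy $|\lambda_i(z')-\lambda_i(z)|\le\gamma\lambda_i(z)$ for $i\ne i_0$. The remaining coordinate changes by at most $\gamma\le(d+1)\gamma\lambda_{i_0}(z)$. Thus $z'\in z+(d+1)\gamma\mathcal M(z)$. □

To *evaluate* $z\in\Xi$ with budget $b$ means to call $\mathrm{Solve}_{h+1}(\Phi_h(x,z),b)$. We write $u_z$ and $w_z$ for the resulting numbers, and $\ell_z$ for the cut composed with $\Phi_h(x,\cdot)$. Hence $\ell_z\le q$ on $\Xi$, and
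$$\ell_z(z)\le q(z)\le u_z\le\ell_z(z)+w_z.$$

The following procedure $\mathrm{Cell}(z,b,t)$ seeks a large cell around an interior point $z$ on which the error is below a threshold $t$. All its evaluations use budget $b$.

**Step 1** Evaluate $z$. Choose a parallelotope $\Pi=\{a:|y_i\cdot a|\le1,\ i=1,\dots,d\}$ that contains $\Xi-\Xi$ and has volume at most $2^dd!\,|\Xi|$.

**Step 2** Define $a_1,\dots,a_d$ by $y_i\cdot a_k=\frac12\delta_{ik}$. A vector $a=a_k$ *passes* if $z\pm a\in\Xi$ and evaluation of these two points gives
$$u_{z+a}+u_{z-a}-2\ell_z(z)+w_{z+a}+w_{z-a}\le t.\tag{4.1}$$
If all $a_k$ pass, put $P=\operatorname{conv}\{\pm a_1,\dots,\pm a_d\}$. Return the cell with *center* $z$, *hull* $z+P$, *core* $z+\frac13P$, and *threshold* $t$.

**Step 3** Otherwise take an $a_k$ that fails. If one of $z\pm a_k$ lies outside $\Xi$, let $y\cdot a\le1$ be a facet inequality of $\Xi-z$ violated by $a_k$ or $-a_k$. If both lie in $\Xi$, write the inequality
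$$\ell_{z+a_k}(z+a)+\ell_{z-a_k}(z-a)-2u_z\le t/16\tag{4.2}$$
in the form $y\cdot a\le1$. This is possible because its left hand side is nonpositive at $a=0$.

**Step 4** Give up if $|y\cdot a_k|\le1$. Otherwise replace $y_k$ by $y$. Give up if now $|\Pi|<(\rho\eta/2)^d\eta|\Xi|/m$, and go to Step 2 otherwise.

Each replacement divides $|\Pi|$ by $2|y\cdot a_k|>2$. The procedure therefore makes at most $C\log(m/\varepsilon)$ evaluations.

If a cell is returned, then (4.1) is a sum of the nonnegative terms $u_{z\pm a}-\ell_z(z\pm a)$ and $w_{z\pm a}$. Every vertex $z'$ of the hull thus satisfies
$$u_{z'}-\ell_z(z')\le t,\qquad w_{z'}\le t.\tag{4.3}$$
In particular, $q\le\ell_z+t$ on the hull.

**Lemma 4.2.** *Let $g\ge0$ differ from $q$ by an affine function, and assume that every evaluation in $\mathrm{Cell}(z,b,t)$ satisfies $w_{z'}\le\rho g(z')+\varepsilon'$. Let $\Delta\subset\Xi$ be a simplex with $|\Delta|\ge\eta|\Xi|/m$ and $\min_i\lambda_i(z)\ge\eta$. If $\rho g^*(z)+\varepsilon'\le t/32$, then the procedure returns a cell whose core contains $z+\frac{\rho}{12d}\mathcal M(z)$.*

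*Proof.* Put $\omega=\rho g^*(z)+\varepsilon'$ and $B=\frac\rho2\mathcal M(z)$. The second difference
$$\Gamma(a)=q(z+a)+q(z-a)-2q(z)=g(z+a)+g(z-a)-2g(z)$$
is convex, nonnegative, and zero at the origin. For $a\in B$ we have
$$\Gamma(a)\le\rho\,\Gamma(a/\rho)\le2\rho g^*(z)\le t/16.$$
The left hand side of (4.2) is at most $\Gamma(a)$. Hence every inequality produced in Step 3 holds on $B$. Since $B$ is symmetric, $\Pi\supset B$ at all times. Moreover, $\mathcal M(z)\supset\eta(\Delta-z)$, so the volume test in Step 4 never stops the procedure.

Suppose that $a=a_k$ violates (4.1). Since $\rho\le1/4$, the hypothesis on the evaluations gives
$$w_z\le\omega,\qquad w_{z+a}+w_{z-a}\le\tfrac14\Gamma(a)+2\omega.$$
The left hand side of (4.1) is at most
$$\Gamma(a)+2(w_{z+a}+w_{z-a})+2w_z\le\tfrac32\Gamma(a)+6\omega.$$
As $\omega\le t/32$, we obtain $\Gamma(a)>t/2$. The left hand side of (4.2) at $a_k$ is then at least
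$$\Gamma(a)-w_{z+a}-w_{z-a}-2w_z\ge\tfrac34\Gamma(a)-4\omega>t/4.$$
Thus $y\cdot a_k>1$. In the facet case $|y\cdot a_k|>1$ holds by construction, so the procedure never gives up.

At termination, $\frac13P\supset\frac1{6d}\Pi\supset\frac1{6d}B$. □

Any finite family $\mathcal F$ of cells determines a bracket for $W_h$ at $x$. Order the cells by increasing thresholds $t_k\le1$, and let $A_k$ be the $k$th core minus all earlier cores. Assign the remainder $A_0$ to a *default cell* with hull $\Xi$ and threshold $t_0=1$. Its vertices are evaluated with budget one, its cut is zero, and its lower subtree is the single scenario of expected values. Triangulate each hull without adding vertices. Children of probability zero are omitted below.

The upper tree has a child for every cell $k$ and every vertex $z'$ of its hull. The weight function is $1_{A_k}$ times the barycentric weight of $z'$. The subtree and its decisions come from the evaluation of $z'$.

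The lower tree has one child per cell. It is placed at the conditional mean $\bar z_k$ of $A_k$ and carries the lower subtree of the center. If $\hat\ell_k$ is the cut of that subtree, then the new cut is
$$\ell(x')=\sum_k\mu(A_k)\,\hat\ell_k(\Phi_h(x',\bar z_k)).$$
This function is affine by (C2), and $\ell(x)=\sum_k\int_{A_k}\hat\ell_k(\Phi_h(x,\xi))\,\mu(\mathrm d\xi)$. By (4.3), and since all costs are at most one, we may take the width to be
$$w(\mathcal F)=\sum_k\mu(A_k)\,t_k\le1.\tag{4.4}$$

Choosing $\mathcal F$ is a covering problem. Let $\Theta=\{64\varepsilon',128\varepsilon',\dots,1/2\}$, a set of powers of two. Define a measure $\nu$ on $\Xi\times\Theta$ by $\nu(A\times\{t\})=t\,\mu(A)$. Its total mass lies in $[1/2,1]$. A cell *covers* the pair $(\xi,t)$ if its core contains $\xi$ and its threshold is at most $t$. If all thresholds in $\mathcal F$ belong to $\Theta$, summing a geometric series gives
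$$w(\mathcal F)=64\varepsilon'+\nu(\text{pairs not covered by }\mathcal F).\tag{4.5}$$

The procedure $\mathrm{Build}_h(x,m)$ performs the following steps for each $\tau\in\Theta$ with $\tau\le1/4$. It returns the bracket of least width among the resulting families $\mathcal F_\tau$. The integer $J$ will be fixed in Section 5.

**Step 1** Set the counting function $N$ on $\Xi\times\Theta$ to zero, and put $I=\lceil20\ln(1/\tau)\rceil$.

**Step 2** Choose $\chi>0$ so that $\varphi=\min\{1/\tau,\chi e^{-N}\}$ is a probability density with respect to $\nu$. A *trial* draws, for each $b=1,2,4,\dots,m$, exactly $16Km/b$ independent pairs $(z,t)$ from $\varphi\nu$, and collects the cells returned by $\mathrm{Cell}(z,b,t)$.

**Step 3** Run $J$ independent trials. Keep the family that covers the largest $\varphi\nu$-mass, and increase $N$ by one on the pairs it covers. Return to Step 2 until $I$ families have been kept.

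**Step 4** Group the pairs into *atoms* according to the set of kept cells that cover them. Consider only atoms with $N\ge I/10$. Repeatedly select a kept family that covers the most atoms not yet covered, until none remains. Let $\mathcal F_\tau$ be the union of the selected families.

**Lemma 4.3.** *The budgets of the cells returned by $\mathrm{Build}_h(x,m)$ sum to at most $CmL^d\log^2(mL)$. The probability that all its evaluations are accurate while the call itself is inaccurate is at most $CL\,2^{-J}$.*

*Proof.* A trial produces at most $32Km$ cells, with total budget at most $16Km(1+\log_2m)$. The kept cores are bounded by at most $CIKm$ hyperplanes, so there are at most $C|\Theta|(IKm)^d$ atoms. By averaging, each selection in Step 4 covers at least a tenth of the remaining atoms. Hence at most $C\log(mL)$ families are selected. This proves the first assertion.

*The competitor.* Fix a barycentric tree $\mathcal T$ with $|\mathcal T|\le m$ and
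$$W_h(x)-W^{\mathcal T}(x)\le\tilde e+\varepsilon',\qquad\tilde e:=\tilde e_h(x,m).$$
Let $\Delta_j$ be the simplices at its root, $z_j$ their conditional means, and $\mathcal T_j$ the subtrees. Round $|\mathcal T_j|$ up to a power of two $b_j\le m$. Then $\sum_jb_j\le2m$.

Let $\psi_j$ be an affine minorant of $V^{\mathcal T_j}(\Phi_h(x,\cdot))$ that is exact at the interior point $z_j$. Put $g_j=q-\psi_j\ge0$. Then
$$\sum_j\int_{\Delta_j}g_j\,\mathrm d\mu\le\tilde e+\varepsilon',\qquad e_{h+1}(\Phi_h(x,z),b_j)\le g_j(z)\quad\forall z\in\Xi.\tag{4.6}$$
The second inequality holds also outside $\Delta_j$. Accurate evaluations with budget $b_j$ therefore satisfy the hypothesis of Lemma 4.2 for $g=g_j$.

Form the patches of each $\Delta_j$ with $|\Delta_j|\ge\eta|\Xi|/m$. In a simplex, the set $\{\lambda_i<\eta\}$ has relative volume at most $d\eta$. The points outside all patches thus have $\mu$-mass at most $\kappa(d(d+1)+1)\eta\le\varepsilon'$.

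Call a pair $(\xi,t)$ *good* if $\xi$ lies in a patch of some $\Delta_j$ and $64\rho g_j^*(\xi)\le t$. Let $\beta$ be the $\nu$-mass of the other pairs. The elements of $\Theta$ below a number $y\ge0$ sum to at most $2y$. Lemma 4.1(i), (C1) and (4.6) give
$$\beta\le\varepsilon'+128\rho\sum_j\int_{\Delta_j}g_j^*\,\mathrm d\mu\le\varepsilon'+\frac{\theta_h}{32}(\tilde e+\varepsilon').\tag{4.7}$$
We show that the returned width satisfies
$$w\le128\varepsilon'+16\beta\tag{4.8}$$
outside the exceptional event of the lemma. By (4.7), this implies $w\le\frac12\theta_h\tilde e+145\varepsilon'$, which is accuracy.

Inequality (4.8) is trivial if $\beta>1/16$. Otherwise consider the smallest $\tau\in\Theta$ with $\tau\ge4\beta$. It satisfies $\tau\le1/4$ and $\tau\le64\varepsilon'+8\beta$.

*One trial.* Let $Y$ be a patch of $\Delta_j$. Say that a good pair $(\xi,t)$ with $\xi\in Y$ is *hit* if the sample for budget $b_j$ contains a good pair $(z,t')$ with $z\in Y$ and $t'\le t$. If the evaluations are accurate, Lemmas 4.1(ii) and 4.2 show that every hit pair is covered.

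Add one fresh pair to the $16Km/b_j$ sampled pairs. At most one of all these pairs can be good, lie over $Y$, and have a strictly smaller threshold than every other good pair over $Y$. By exchangeability, the expected $\varphi\nu$-mass of good pairs over $Y$ that are not hit is at most $b_j/(16Km)$. The sum over all patches is at most $1/8$.

Markov's inequality shows that this mass exceeds $1/4$ with probability at most $1/2$. The pairs that are not good have $\varphi\nu$-mass at most $\beta/\tau\le1/4$. Outside an event of probability $I2^{-J}$, and provided the evaluations are accurate, every kept family therefore covers at least half of the current $\varphi\nu$-mass.

*The counting function.* Define
$$\Psi(N)=\min\Big\{\int\varphi\,(N+\ln\varphi)\,\mathrm d\nu:\ 0\le\varphi\le1/\tau,\ \int\varphi\,\mathrm d\nu=1\Big\}.$$
The density of Step 2 satisfies the optimality conditions of this convex problem. Also, $\Psi(0)\ge0$ because $\nu$ has mass at most one.

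Suppose that $N$ is replaced by $N+1_A$. The normalizing constant $\chi$ does not decrease, so the new density satisfies $\varphi'\ge\varphi/e$. Consequently,
$$\Psi(N+1_A)\ge\Psi(N)+\int_A\varphi'\,\mathrm d\nu\ge\Psi(N)+\frac1{2e}.$$
At the end, $\Psi(N)\ge I/(2e)$.

If $E=\{N<I/10\}$ had mass $\nu(E)\ge\tau$, the density $1_E/\nu(E)$ would give
$$\Psi(N)\le I/10+\ln(1/\tau)\le0.15\,I<I/(2e).$$
Thus $\nu(E)<\tau$. The family $\mathcal F_\tau$ covers the complement of $E$, and (4.5) yields (4.8). □

## 5 Construction of the trees

The procedure $\mathrm{Solve}_h(s,m)$ selects the decision by the method of centers of gravity. Volumes and subgradients are taken in the affine hull of $X_h(s)$. Put $\zeta=\varepsilon_h/4$ and $Z_1=X_h(s)$.

**Step 1** For $i=1,\dots,\lceil3n\ln(1/\zeta)\rceil$, let $x_i$ be the centroid of $Z_i$, and call $\mathrm{Build}_h(x_i,m)$ to obtain $(u_i,\ell_i,w_i)$. Let $r_i$ and $y_i$ be the value and a subgradient of $c_h(s,\cdot)+\ell_i$ at $x_i$. Leave the loop if $y_i=0$. Otherwise set $Z_{i+1}=\{x\in Z_i:y_i\cdot(x-x_i)\le0\}$.

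**Step 2** Add the cut $\ell_0=0$, whose lower tree is the single scenario of expected values. Apply (Q2) to all cuts to obtain $\ell$ and at most $n+1$ positive weights $\alpha_i$. Merge the roots of the corresponding lower trees, multiplying the root weight functions of the $i$th tree by $\alpha_i$.

**Step 3** Choose $k\ge1$ with minimal $r_k$. Return the merged tree with cut $\ell$, the $k$th upper tree with root decision $x_k$ and cost $u=c_h(s,x_k)+u_k$, and the width $w=w_k+\zeta$.

**Lemma 5.1.** *The output of $\mathrm{Solve}_h$ is always a bracket. It is accurate if all its calls to $\mathrm{Build}_h$ are accurate.*

*Proof.* The merged tree $\mathcal T$ is a lower tree with $W^{\mathcal T}\ge\sum_i\alpha_i\ell_i$. Hence $\ell\le V^{\mathcal T}$.

The function $f=c_h(s,\cdot)+\max_{i\ge0}\ell_i$ takes values in $[0,1]$ on $Z_1$. It attains its minimum $\ell(s)$ at some point $x^\circ$. We claim that
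$$r_k\le\ell(s)+\zeta.\tag{5.1}$$
This is clear if some $y_i$ vanishes. Otherwise we use Grünbaum's theorem [11]: a halfspace whose boundary passes through the centroid contains at most the fraction $1-1/e$ of a convex body. The last set $Z_i$ therefore has smaller volume than $(1-\zeta)x^\circ+\zeta Z_1$. Some point $x$ of the latter set is removed in some iteration $i$, and
$$r_k\le r_i\le f(x)\le(1-\zeta)\ell(s)+\zeta.$$
This proves (5.1). It follows that $u\le r_k+w_k\le\ell(s)+w$, so the output is a bracket.

Every competing tree satisfies $c_h(s,x_k)+W^{\mathcal T}(x_k)\ge V^{\mathcal T}(s)$. Thus
$$\tilde e_h(x_k,m)\le u-V_h(s)+e_h(s,m)\le w+e_h(s,m).$$
If the $k$th call is accurate, then
$$w=w_k+\zeta\le\tfrac12\theta_h\big(w+e_h(s,m)\big)+2\zeta.$$
Since $\theta_h\le1$, we obtain $w\le\theta_he_h(s,m)+\varepsilon_h$. □

Merging enlarges the lower tree by a factor of at most $n+1$ per stage. For deterministic technology this factor can be removed. Given an upper tree, keep all its weight functions and move each point $z_j$ to the conditional mean
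$$z_j'=p_j^{-1}\int\xi\,\pi_j(\xi)\,\mu_h(\mathrm d\xi).$$
The result is a lower tree of the same size, which we call its *companion*.

**Lemma 5.2.** *Assume deterministic technology, and let $\mathrm{Solve}_1(s_1,m)$ return cost $u$ and width $w$. Then the companion $\mathcal T'$ of its upper tree satisfies $u-v(\mathcal T')\le4H^2w$.*

*Proof.* For a node $o$ of the upper tree, let $s_o$, $x_o$ and $u_o$ be its state, decision and expected remaining cost. Let $w_o$ be the width (4.4) of the family used at $o$, with $w_o=0$ at leaves. A child $j$ that belongs to a cell with threshold $t$ has $w_j\le t$, by (4.3) and (4.4). Therefore $\sum_jp_jw_j\le w_o$.

Let $o$ be at stage $h$, and put $k=H+1-h$. We prove by induction on $k$ that
$$(k+1)\,V_h\Big(\frac{s'+ks_o}{k+1}\Big)\le V^{\mathcal T'_o}(s')+ku_o+2k^2w_o\qquad\forall s'\in S_h.\tag{5.2}$$
For $k=0$ this is an identity. For $k\ge1$, choose $x'\in X_h(s')$ and put
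$$\bar x=\frac{x'+kx_o}{k+1},\qquad s_j'=\Phi_h(x',z_j'),\qquad R_j=V^{\mathcal T'_j}(s_j')+(k-1)u_j+2(k-1)^2w_j\ge0.$$

Let $A$ be the set assigned to a cell other than the default cell, with center $z$ and threshold $t$. For $\xi\in A$ and a child $j$ of this cell, both $\xi$ and $z_j'$ lie in the core. Hence $2\xi-z_j'$ lies in the hull. As $\Phi_h$ is jointly affine, almost every $\xi\in A$ satisfies
$$(k+1)\,\Phi_h(\bar x,\xi)=\sum_j\pi_j(\xi)\big[s_j'+(k-1)s_j+\Phi_h(x_o,2\xi-z_j')\big].$$
Convexity, the induction hypothesis and (4.3) give
$$(k+1)\,V_{h+1}(\Phi_h(\bar x,\xi))\le\sum_j\pi_j(\xi)\big[R_j+\ell_z(2\xi-z_j')+t\big].$$

Integrate over $A$. By the definition of $z_j'$, the terms involving $\ell_z$ add up to $\int_A\ell_z\,\mathrm d\mu_h$. This is at most the sum of $p_ju_j$ over the children of the cell. On the default cell, the left hand side is at most $k+1$. Summing over all cells, we obtain
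$$(k+1)W_h(\bar x)\le\sum_jp_j(R_j+u_j)+(k+1)w_o\le W^{\mathcal T'_o}(x')+k\sum_jp_ju_j+2k^2w_o.$$
Now add the convexity inequality for $c_h$ and minimize over $x'$. This proves (5.2).

At the root, take $s'=s_1$. Since $w_o\le w$ and $u-v\le w$, we find
$$u-v(\mathcal T')\le(H+1)(u-v)+2H^2w\le4H^2w.\qquad\square$$

We can now state the main result.

**Theorem 5.3.** *Assume (C1)–(C4). Let $M\in\mathbb N$, $\theta\in(0,1]$, $\varepsilon\in(0,1/4]$ and $\delta\in(0,1)$. Put $L=\log_2(1/\varepsilon)$ and $\Lambda=\log_2(Mn/(\varepsilon\delta))$. There is a randomized algorithm that makes at most*
$$C\,M\,(n\Lambda^{d+6})^H$$
*stage queries and always returns a lower tree $\mathcal T^l$ and an upper tree $\mathcal T^u$ with*
$$|\mathcal T^u|\le CML^{dH}\log^{2H}(ML),\qquad|\mathcal T^l|\le C(n+1)^HML^{dH}\log^{2H}(ML).$$
*For deterministic technology, $|\mathcal T^l|=|\mathcal T^u|$. With probability at least $1-\delta$,*
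$$v(\mathcal T^u)-v(\mathcal T^l)\le\theta\,e(M)+\varepsilon.$$
*The constant $C$ depends only on $d,H,\kappa,\theta$.*

*Proof.* Round $M$ up to a power of two and call $\mathrm{Solve}_1(s_1,M)$. For deterministic technology, replace its lower tree by the companion of its upper tree.

A hull has at most $2^d$ vertices. By Lemma 4.3 and backward induction, the upper tree returned by $\mathrm{Solve}_h(s,m)$, $m\le M$, has at most
$$m\,\big(CL^d\log^2(ML)\big)^{H+1-h}$$
leaves. The same induction applies to the merged lower trees, with an additional factor $n+1$ per stage.

A call to $\mathrm{Build}_h(x,m)$ runs at most $CL^2J$ trials. In each trial, the budgets of all evaluations sum to at most $CL^dm\log(2m)\log(m/\varepsilon)$. A call to $\mathrm{Solve}_h$ makes at most $CnL$ calls to $\mathrm{Build}_h$ and at most $CnL$ queries of its own. By induction, the total number of queries and calls is at most
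$$Q=CM(nJ\Lambda^{d+5})^H.$$

If the top call is inaccurate, Lemma 5.1 shows that some call to $\mathrm{Build}$ is inaccurate although all its evaluations are accurate. Lemma 4.3 applies to each call conditionally on the preceding history. The probability of an inaccurate top call is therefore at most $CQL2^{-J}$. This is at most $\delta$ for $J=\lceil C'\Lambda\rceil$ with a sufficiently large constant $C'$, and this choice gives the stated number of queries.

Finally, the gap is at most $4H^2w$, by Definition 3.3 or Lemma 5.2. If the top call is accurate, then $4H^2w\le\theta e(M)+\varepsilon$. □

The algorithm also returns the numbers $\ell(s_1)\le v\le u$ and, through Lemma 3.2, a feasible policy of cost at most $u$. Randomness affects the tightness of these bounds but never their validity.

The theorem addresses the second question of [13] as well. Suppose that some barycentric lower tree with an unknown number $M^*$ of scenarios has error at most $\varepsilon$. Run the algorithm with $\theta=1/2$, tolerance $\varepsilon/2$ and $M=1,2,4,\dots$, until the observed quantity $4H^2w$ is at most $\varepsilon$. With probability at least $1-\delta$, it stops at some $M<2M^*$.

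For $d=1$, the theorem remains true if $e(M)$ refers to *all* lower trees. Simplices entered only through (4.6). For an arbitrary lower tree we have
$$W^{\mathcal T}(x)=\sum_j\int\pi_j\psi_j\,\mathrm d\mu\le\int\max_j\psi_j\,\mathrm d\mu.$$
Thus (4.6) holds if $\Delta_j$ is the interval on which $\psi_j$ is largest, with ties broken by index and null intervals discarded.

For the portfolio problem of Section 2, the factor $(n+1)^H$ depends only on $N$ and $H$. Both trees then have $O(ML^{NH}\log^{2H}(ML))$ scenarios. These bounds refer to the truncated discrete-time problem with a fixed multiplier.

Our complexity measure counts stage queries. The algorithm also computes centroids in $\mathbb R^n$, builds arrangements of polynomially many hyperplanes in $\mathbb R^d$, and integrates and samples $\mu_h$ over simplices. We make no claim about the bit complexity of these operations.

## 6 Optimality of the exponent

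The factor $L^{dH}$ arises from the patches near the boundary of a simplex. We now show that it reflects a real obstacle. A corner of the cube $[0,1]^{dH}$ contains almost $L^{dH}$ boxes of essentially different shapes. A small tree needs only a few of them, but the stage queries need not reveal which ones.

**Theorem 6.1.** *Fix $d$ and $H$, and put $D=dH$. Let $r\ge20$ be even and let $2\le k\le r$. There are a tolerance $\varepsilon$, with $\log(1/\varepsilon)$ of order $r\log r$, and a finite family of piecewise linear programs with oracles for (Q1)–(Q3), such that the following hold.*

*(i) Each program satisfies (C1)–(C4), with uniform data on $[0,1]^d$, deterministic technology and $n=r^D$.*

*(ii) Each program has $e(M)\le\varepsilon$ for $M=(d!\,(k+1)^d)^H$.*

*(iii) Suppose that a randomized algorithm always makes fewer than $2^{k-1}$ stage queries and returns a lower tree $\mathcal T$ with $|\mathcal T|\le n/4$. Then, on some program of the family, $v-v(\mathcal T)\ge n\varepsilon/5$ with probability at least $1/2$.*

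*Proof.* Write $\xi\in[0,1]^D$ for the whole data path. Index the components of $x\in[0,1]^n$ by $j\in\{1,\dots,r\}^D$. Put
$$\sigma=\frac1{n^2},\qquad\beta=\frac1{2n^2}\Big(\frac{\sigma}{2D^2}\Big)^D,\qquad a_j(\xi)=\sum_{i=1}^D\beta^{-j_i}\xi_i,\qquad E_j=\prod_{i=1}^D\Big[0,\frac{\sigma\beta^{j_i}}D\Big].$$
Let $G(x)$ be the mean of the $n/2$ smallest components of $x$. This function is concave. For each set $R$ of $k$ indices, consider the problem
$$\underset{x\in[0,1]^n}{\text{minimize}}\quad-\min\Big\{G(x),\sum_{j\in R}x_j\Big\}+\mathrm E\sum_j\frac{(x_j-a_j(\boldsymbol\xi))_+}{|E_j|}.\tag{6.1}$$

To bring (6.1) into the form (3.1), select $x$ at stage one and charge the first term there. Each transition subtracts from the $j$th component the $d$ terms of $a_j$ that belong to its stage. Later decisions are constrained to equal the state, and the second term of (6.1) is charged at the end.

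Add one to the first-stage cost and multiply all costs by $\omega=\min_j|E_j|/(n(H+1))$. Then (i) holds. We set $\varepsilon=\omega/n$, so that $\log(1/\varepsilon)$ is of order $r\log r$. In the rest of the proof we use the units of (6.1).

*A small tree.* Cut the $i$th axis at the points $\sigma\beta^{j_i}/D$, $j\in R$. At every stage, divide each resulting box into $d!$ simplices. This gives a barycentric tree with at most $M$ scenarios.

For $j\in R$, the box $E_j$ is a union of leaf cells, and $a_j\le\sigma$ on $E_j$. The $j$th penalty on the tree is therefore at least $x_j-\sigma$. The value of the tree is at least $-k\sigma\ge-1/n$. The decision $x=0$ shows that $v\le0$. This proves (ii), and also $v\ge-1/n$.

*Arbitrary lower trees.* Let $\mathcal T$ be a lower tree with at most $n/4$ leaves. Consider a leaf with probability $p$ and data path $z$. By independence, the product of the weight functions along the path has integral $p$ and barycenter $z$, and it is bounded by one. Markov's inequality, applied to $\sum_i\xi_i/z_i$, places at least half of its mass in $\prod_i[0,2Dz_i]$. Hence
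$$p\le2(2D)^D\prod_iz_i.\tag{6.2}$$

Say that the leaf *serves* $j$ if $\beta^{j_i+1}<z_i\le\beta^{j_i}$ for all $i$. A leaf serves at most one index, so the set $U$ of served indices has at most $n/4$ elements.

Suppose that the leaf does not serve $j$ but satisfies $a_j(z)<1$. Then $z_i\le\beta^{j_i}$ for all $i$, and $z_i\le\beta^{j_i+1}$ for some $i$. By (6.2),
$$p/|E_j|\le2(2D^2/\sigma)^D\beta=n^{-2}.$$

Let $x$ be the indicator of the complement of $U$. Its total penalty on $\mathcal T$ is at most $(n/4)\cdot n\cdot n^{-2}=1/4$, and $G(x)\ge1/2$. If $R\not\subset U$, then also $\sum_{j\in R}x_j\ge1$. In that case $v(\mathcal T)\le-1/4$, and
$$v-v(\mathcal T)\ge\frac14-\frac1n\ge\frac15.\tag{6.3}$$

*The oracles.* Fix an oracle for the reference problem in which the first term of (6.1) is replaced by $-G(x)$. The reference cost is a minorant of every cost in the family, and the problems differ only at stage one.

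To a first-stage query associate a point $x$: the query point for (Q1), and a fixed minimizer of the reference subproblem for (Q2). Let $B(x)$ index $n/2$ smallest components of $x$, with ties broken by a fixed rule.

If $R\not\subset B(x)$, then $\sum_{j\in R}x_j\ge G(x)$, so the two costs agree at $x$. A reference subgradient is then also a subgradient for $R$. For (Q2), the optimal values agree and the reference cut remains valid. We let the oracle for $R$ give the reference answer in these cases and at all later stages, and any correct answer otherwise.

Fix the random choices of the algorithm and run it on the reference problem. This determines fewer than $2^{k-1}$ sets $B(x)$ and one set $U$. A uniformly random $R$ is contained in any given one of these sets with probability at most $2^{-k}$. With probability at least $1/2$ it is contained in none. The run on problem $R$ then coincides with the reference run, and (6.3) holds. Averaging over the random choices of the algorithm and restoring the scale $\omega=n\varepsilon$ proves (iii). □

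Take $k=\lceil\log_2^2r\rceil$ and let $r\to\infty$. Then $M$ is polylogarithmic in $r$, while $2^{k-1}$ exceeds every polynomial in $M$, $n$ and $L$. Moreover, $n/4$ is of order $(L/\log L)^{dH}$. Consequently, no algorithm with polynomially many stage queries can guarantee a gap of $e(M)+\varepsilon$, with probability above $1/2$, using lower trees of size $M^{O(1)}L^a$ for any $a<dH$. The exponent of $L$ in Theorem 5.3 is therefore optimal.

We do not know whether the factor $(n+1)^H$ for random technology matrices or the factor $\log^{2H}(ML)$ is necessary. Our constants are large, and we have not tested the algorithm numerically. Extensions to random cost coefficients, to expected value constraints, and to a joint choice of the time grid and the tree remain open.
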